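\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assump}[thm]{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\TAP}{\mathrm{TAP}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Likelihood-Ratio Proof of TAP Accuracy and Posterior Geometry in Spherical Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayes-optimal linear regression in dimension $p$ with a uniform spherical prior and proportionally many observations. Liu and Yu proved that, at every noise level, the normalized free energy is within $O_P(p^{-1})$ of the TAP optimum, although both fluctuate at order $p^{-1/2}$. We give a short proof of this theorem under the same hypotheses. The ratio of the spherical and Gaussian partition functions is a likelihood ratio for the data, and one application of Jensen's inequality bounds its logarithm in $L^1$, uniformly in the dimension. This single bound compares the two free energies and reduces their fluctuations to those of a chi-square variable. It replaces the local limit estimates, spherical variance calculations, and Carbery--Wright inequality in the original proof. We also give short proofs of the two companion theorems of Liu and Yu, on the posterior mean and on ridge bands. The upper bound for the bands turns out to hold for every design, with absolute constants.
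\end{abstract}

\section{Introduction}
The free energy of a Bayesian linear model is the normalized logarithm of a high-dimensional integral, and variational methods seek to replace this integral by an optimization problem. When the sample size is comparable to the dimension, the naive mean-field objective must be corrected in the manner of \citet{tap}. The corrected objective is called the TAP functional. For linear models it was formulated by \citet{kmtz}, and its local optimizers under product priors were analyzed by \citet{cflm}.

For the spherical prior, the global optimum is understood. \citet{qs} showed that it approximates the free energy when the design is Gaussian and the noise is large. \citet{yl} removed the restriction on the noise by dominating the TAP functional with a ridge objective. \citet{ly} then obtained the error bound $O_P(p^{-1})$ under a purely spectral hypothesis, and showed that this error is of smaller order than the fluctuations of either quantity. They also located the posterior mean and the bulk of the posterior mass.

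The technical core of their work is the passage from the spherical prior to the Gaussian prior. They regard the spherical posterior as a Gaussian posterior conditioned on its radius. This requires two-sided bounds on the density of a noncentral Gaussian quadratic form, which they prove by Fourier inversion and exponential tilting. Here we compare instead the two laws that the priors induce on the \emph{data}. A standard Gaussian vector lies at distance $O_P(1)$ from the sphere of radius $\sqrt p$, and a displacement of this size costs only $O(1)$ in relative entropy once Gaussian noise is added. This observation supplies every probabilistic estimate that the free-energy theorem needs beyond its spectral hypothesis.

\subsection{Problem setup and notation}
We use the model and notation of \citet{ly}. The Euclidean and operator norms are $\|\cdot\|$ and $\|\cdot\|_{\mathrm{op}}$, and $\preceq$ is the semidefinite order. The notation $U_p=O_P(r_p)$ means that $U_p/r_p$ is tight under the law $\PP$ of the following model, whose expectation is $\EE$.

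Fix $\alpha,\Delta>0$, and let $n=n_p$ satisfy
\begin{align}
\alpha_p:=n/p=\alpha+O(p^{-1/2}). \label{eq:ratio}
\end{align}
Write $\pi$ for the uniform probability measure on the sphere $S^{p-1}(\sqrt p)$. The data are a design $X\in\mathbb R^{n\times p}$ and a response
\begin{align*}
Y=X\beta^\star+W,\qquad \beta^\star\sim\pi,\qquad W\sim N(0,\Delta I_n),
\end{align*}
with $X,\beta^\star,W$ independent. Let $\mu_\gamma$ be the Marchenko--Pastur law with mean one and ratio parameter $1/\gamma$.

\begin{assump}[Spectral regularity]\label{ass}
For some constant $C_X<\infty$, we have $\PP(\|X\|_{\mathrm{op}}\le C_X)\to1$. In addition, each fixed $\delta>0$ satisfies
\begin{align*}
\frac1p\log\det\left(I_p+\delta^{-1}X^\top X\right)&=\int\log(1+x/\delta)\,d\mu_{\alpha_p}(x)+O_P(p^{-1}),\\
\frac\delta p\Tr(X^\top X+\delta I_p)^{-1}&=\int\frac{\delta}{x+\delta}\,d\mu_{\alpha_p}(x)+O_P(p^{-1/2}).
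\end{align*}
\end{assump}

This is the hypothesis of \citet{ly}, who also show that it covers normalized i.i.d.\ designs with finite fourth moment.

With $H(\beta):=\|Y-X\beta\|^2/(2\Delta)$, the partition function, free energy, and posterior are
\begin{align*}
Z_p^S:=\int e^{-H}\,d\pi,\qquad F_p^S:=\frac1p\log Z_p^S,\qquad
\Pi_S(d\beta\mid X,Y):=\frac{e^{-H(\beta)}}{Z_p^S}\,\pi(d\beta).
\end{align*}
By Bayes' rule, $\Pi_S$ is the conditional law of $\beta^\star$ given $(X,Y)$. We therefore write posterior averages as conditional expectations, and always take the version defined by $\Pi_S$. The TAP functional is
\begin{align*}
f_\TAP(a):=-\frac{H(a)}p-\frac{\alpha_p}2\log\left(1+\frac{1-\|a\|^2/p}{\alpha_p\Delta}\right)+\frac12\log\left(1-\frac{\|a\|^2}p\right),\qquad \|a\|<\sqrt p.
\end{align*}
It tends to $-\infty$ at the boundary of this ball, so it attains its maximum $F_\TAP$ on a nonempty compact set $\mathcal M_p$.

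We shall also need the ridge estimator $a_\Delta$ and its companions,
\begin{align*}
D:=\Delta I_n+XX^\top,\qquad \Sigma:=(I_p+\Delta^{-1}X^\top X)^{-1},\qquad
a_\Delta:=X^\top D^{-1}Y,\qquad T:=Y^\top D^{-1}Y.
\end{align*}
They satisfy $0\preceq\Sigma\preceq I_p$, $X^\top D^{-1}X=I_p-\Sigma$, and $\Sigma^{-1}a_\Delta=X^\top Y/\Delta$. Completing the square gives
\begin{align}
2H(a)+\|a\|^2=T+(a-a_\Delta)^\top\Sigma^{-1}(a-a_\Delta),\qquad a\in\mathbb R^p. \label{eq:square}
\end{align}

\subsection{Contributions and main results}
The three theorems below are due to \citet{ly}, apart from two small strengthenings noted after the statements. Our contribution is their proofs. For $\gamma>0$, put
\begin{align*}
E(\gamma,\Delta)&:=\frac{1-\gamma-\gamma\Delta+\sqrt{(\gamma\Delta+\gamma-1)^2+4\gamma\Delta}}2,\\
\phi(\gamma,\Delta)&:=-\frac\gamma2+\frac{1-E(\gamma,\Delta)}2-\frac\gamma2\log\left(1+\frac{E(\gamma,\Delta)}{\gamma\Delta}\right)+\frac12\log E(\gamma,\Delta),
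\end{align*}
and let $E_p:=E(\alpha_p,\Delta)$ and $E_\Delta:=E(\alpha,\Delta)$. The main theorem concerns the free energy.

\begin{thm}[TAP accuracy below the fluctuation scale]\label{thm:main}
Assume \eqref{eq:ratio} and Assumption~\ref{ass}. For every fixed $\Delta>0$,
\begin{align}
|F_p^S-F_\TAP|=O_P(p^{-1}). \label{eq:accuracy}
\end{align}
Let $F$ stand for either $F_p^S$ or $F_\TAP$. Then
\begin{align}
F=\phi(\alpha_p,\Delta)+O_P(p^{-1/2}), \label{eq:center}
\end{align}
and likewise with $\phi(\alpha,\Delta)$ as the center. For every $\eta\in(0,1)$ there is $c=c(\eta,\alpha,\Delta,C_X)>0$ such that
\begin{align}
\liminf_{p\to\infty}\PP\left(|F-\phi(\alpha_p,\Delta)|\ge\frac c{\sqrt p}\right)\ge\eta. \label{eq:sharp}
\end{align}
In particular, the error in \eqref{eq:center} is not $o_P(p^{-1/2})$.
\end{thm}

The second theorem locates the posterior mean $m_S:=\EE[\beta^\star\mid X,Y]$.

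\begin{thm}[Global TAP maximizers and the posterior mean]\label{thm:mean}
In the setting of Theorem~\ref{thm:main},
\begin{align*}
\sup_{a\in\mathcal M_p}\frac1p\|a-m_S\|^2=O_P(p^{-1}).
\end{align*}
\end{thm}

The third theorem measures the posterior mass outside the ridge bands
\begin{align*}
B_\varepsilon:=\left\{\beta\in S^{p-1}(\sqrt p):|\langle\beta-a_\Delta,a_\Delta\rangle|\le p\varepsilon\right\}.
\end{align*}

\begin{thm}[Exponential concentration on ridge bands]\label{thm:band}
For any design independent of $(\beta^\star,W)$, there is a random variable $\mathcal R_p\ge0$ with $\EE e^{\mathcal R_p}\le3$ such that
\begin{align}
\log\Pi_S(B_\varepsilon^c\mid X,Y)\le-\frac{p\varepsilon^2}8+\mathcal R_p\qquad\text{simultaneously for all }0<\varepsilon\le1. \label{eq:band}
\end{align}
Hence $\Pi_S(B_{\varepsilon_p}\mid X,Y)\to1$ in probability whenever $\sqrt p\,\varepsilon_p\to\infty$.

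In the setting of Theorem~\ref{thm:main}, let $q_\star:=1-E_\Delta$ and fix $0<\varepsilon<q_\star+\sqrt{q_\star}$. Then, with probability tending to one,
\begin{align}
c_\varepsilon\le-\frac1p\log\Pi_S(B_\varepsilon^c\mid X,Y)\le C_\varepsilon, \label{eq:order}
\end{align}
where $0<c_\varepsilon\le C_\varepsilon<\infty$ depend only on $(\varepsilon,\alpha,\Delta,C_X)$.
\end{thm}

In \citet{ly}, the bound \eqref{eq:sharp} is stated for some $\eta>0$, and \eqref{eq:band} is proved under Assumption~\ref{ass} with model-dependent constants and a tight remainder. The proofs differ from theirs in the following ways.
\begin{itemize}
\item \emph{Free-energy comparison.} Jensen's inequality (Lemma~\ref{lem:lr}) replaces the radial density identity and the local limit estimates.
\item \emph{Fluctuations and their sharpness.} The same lemma lets us compute as if $Y$ were Gaussian, in which case $T$ is exactly $\chi_n^2$. Neither spherical fourth moments nor the Carbery--Wright inequality is needed.
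\item \emph{Posterior geometry.} An integration by parts gives an exact formula for $a_\Delta-m_S$, and a tail bound for the planted signal gives \eqref{eq:band}. No posterior is conditioned on its radius.
\end{itemize}
Beyond elementary probability, the only result used without proof is the Stieltjes transform of $\mu_\gamma$, stated in \eqref{eq:stieltjes}.

Several ideas are borrowed. The ridge domination in Section~\ref{sec:ridge} is due to \citet{yl}, who also coupled the two priors radially to compare the free energies up to $o_P(1)$. The use of the quadratic vanishing of the ridge gap, and the cap construction in Section~\ref{sec:band}, are from \citet{ly}. The Jensen step in Lemma~\ref{lem:lr} is an instance of the known bound on relative entropy after Gaussian smoothing by a quadratic coupling cost; see \citet[Chapter~3]{rs}, who follow an argument of Y.~Wu, and the related estimates of \citet{pw}. Controlling the absolute log-likelihood ratio by relative entropy goes back to Pinsker \citep[see][]{barron}, and the change of law is contiguity in the sense of \citet{lecam}. For the identity channel, replacing the output of a spherical input by a Gaussian output is a familiar device in coding theory \citep[Proposition~2]{ml}. Finally, for Gaussian designs with $\alpha\ne1$, the order of the bound in Lemma~\ref{lem:mean} already follows from the risk comparison of \citet[Proposition~4]{dicker}, which extends work of \citet{marchand} and is proved by other means.

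\subsection{Future directions}
We do not determine whether the rate in \eqref{eq:accuracy} is optimal, a question raised by \citet{ly}. Misspecified models are also beyond the present method. Our estimates average over data generated by the spherical model, whereas their density bounds apply to any fixed data for which the Gaussian posterior is well conditioned and has a typical radius.

\section{TAP Accuracy Below the Fluctuation Scale}
In this section we prove Theorem~\ref{thm:main} by showing that both $F_p^S$ and $F_\TAP$ are within $O_P(p^{-1})$ of
\begin{align}
R_p:=\phi(\alpha_p,\Delta)-\frac{T-n}{2p}. \label{eq:R}
\end{align}
Replacing $X$ by zero when $\|X\|_{\mathrm{op}}>C_X$ preserves independence and changes the model on an event of probability $o(1)$. This affects neither Assumption~\ref{ass} nor any asymptotic conclusion. We therefore assume that $\|X\|_{\mathrm{op}}\le C_X$ always holds, and set $\kappa:=C_X^2/\Delta$.

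\subsection{The Gaussian-Spherical Likelihood Ratio}
Let $r\ge0$ be independent of $(X,\beta^\star,W)$, with $pr^2\sim\chi_p^2$. Then
\begin{align}
r\beta^\star\sim N(0,I_p),\qquad \EE r^2=1,\qquad \EE(r-1)^2\le\EE(r^2-1)^2=\frac2p. \label{eq:r}
\end{align}
Let $Z_p^G$ be the integral of $e^{-H}$ against $N(0,I_p)$. By \eqref{eq:square},
\begin{align}
\log Z_p^G=-\frac T2-\frac12\log\det\Sigma^{-1}. \label{eq:ZG}
\end{align}
Write $\QQ$ for the law of $(X,Y)$ when the signal is drawn from $N(0,I_p)$ instead of $\pi$. Under $\QQ$, the design has the same law as before and $Y\mid X\sim N(0,D)$.

\begin{lem}[Likelihood-ratio bound]\label{lem:lr}
The variable $\Lambda:=\log(Z_p^S/Z_p^G)$ satisfies $\EE|\Lambda|\le\kappa+1$. Moreover, for every $M>0$ and every event $A$ determined by $(X,Y)$,
\begin{align}
\PP(A)\le e^M\QQ(A)+\frac{\kappa+1}M. \label{eq:transfer}
\end{align}
\end{lem}

\begin{proof}
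Let $\EE_r$ denote integration over $r$ alone. By \eqref{eq:r},
\begin{align*}
e^{-\Lambda}=\frac1{Z_p^S}\,\EE_r\int e^{-H(r\beta)}\,d\pi(\beta)
=\EE\left[e^{H(\beta^\star)-H(r\beta^\star)}\,\middle|\,X,Y\right].
\end{align*}
Jensen's inequality gives $\Lambda\le\EE[H(r\beta^\star)-H(\beta^\star)\mid X,Y]$. The two residuals here are $W+(1-r)X\beta^\star$ and $W$. Since $W$ is centered and independent of $(r,X,\beta^\star)$,
\begin{align*}
\EE\Lambda\le\frac{\EE(r-1)^2\;\EE\|X\beta^\star\|^2}{2\Delta}\le\kappa.
\end{align*}
Given $X$, the densities of $Y$ under $\PP$ and $\QQ$ are the positive functions $(2\pi\Delta)^{-n/2}Z_p^S$ and $(2\pi\Delta)^{-n/2}Z_p^G$. Thus $e^\Lambda$ is the likelihood ratio of the data, and $\EE e^{-\Lambda}=1$. As $|x|\le x+e^{-x}$ for all real $x$, we obtain $\EE|\Lambda|\le\kappa+1$. Finally, $\PP(A\cap\{\Lambda\le M\})\le e^M\QQ(A)$, and Markov's inequality gives $\PP(\Lambda>M)\le(\kappa+1)/M$.
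\end{proof}

The two statistics that we need have explicit laws under $\QQ$, and \eqref{eq:transfer} carries the resulting estimates back to $\PP$.

\begin{lem}\label{lem:stats}
We have
\begin{align}
T=n+O_P(\sqrt p),\qquad \|a_\Delta\|^2=p-\Tr\Sigma+O_P(\sqrt p). \label{eq:stats}
\end{align}
For every $\eta\in(0,1)$ there is $b=b(\eta,\alpha,\kappa)>0$ such that $\liminf_p\PP(|T-n|>b\sqrt p)\ge\eta$.
\end{lem}

\begin{proof}
Under $\QQ$ and given $X$, we have $T\sim\chi_n^2$ and $a_\Delta\sim N(0,I_p-\Sigma)$. So $T$ has mean $n$ and variance $2n$, while $\|a_\Delta\|^2$ has mean $p-\Tr\Sigma$ and variance at most $2p$. This proves \eqref{eq:stats} under $\QQ$. Tightness under $\QQ$ implies tightness under $\PP$: in \eqref{eq:transfer}, first take $M$ large and then make $\QQ(A)$ small.

By the central limit theorem, $(T-n)/\sqrt p$ converges in law under $\QQ$ to $N(0,2\alpha)$, whose density is at most $1/(2\sqrt\alpha)$. Hence \eqref{eq:transfer} gives
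\begin{align*}
\limsup_{p\to\infty}\PP(|T-n|\le b\sqrt p)\le\frac{e^Mb}{\sqrt\alpha}+\frac{\kappa+1}M.
\end{align*}
Choose $M$, and then $b$, so that each term is at most $(1-\eta)/2$.
\end{proof}

\subsection{The Ridge Surrogate}\label{sec:ridge}
The nonquadratic part of the TAP functional is described by
\begin{align*}
g(t):=t-1-\log t+\alpha_p\log\left(1+\frac t{\alpha_p\Delta}\right),\qquad t>0.
\end{align*}
The function
\begin{align}
tg'(t)=t-1+\frac{\alpha_pt}{\alpha_p\Delta+t} \label{eq:gprime}
\end{align}
is strictly increasing, negative near $0$, and positive at $1$. Its zero solves $t^2+(\alpha_p\Delta+\alpha_p-1)t=\alpha_p\Delta$, and so equals $E_p$. Therefore $E_p\in(0,1)$ is the global minimizer of $g$. In the same way $E_\Delta\in(0,1)$, and $E_p\to E_\Delta$ by continuity. Set $L_p:=g(E_p)$. Then $\phi(\alpha_p,\Delta)=-(\alpha_p+L_p)/2$, so that
\begin{align}
R_p=-\frac T{2p}-\frac{L_p}2. \label{eq:R2}
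\end{align}
In this notation, Assumption~\ref{ass} takes the following form.

\begin{lem}[Spectral estimates]\label{lem:mp}
We have $p^{-1}\Tr\Sigma=E_p+O_P(p^{-1/2})$ and $p^{-1}\log\det\Sigma^{-1}=L_p+O_P(p^{-1})$.
\end{lem}

This amounts to evaluating two classical integrals, which we do in Appendix~\ref{app}. The next lemma is the ridge comparison of \citet{yl} and \citet{ly}.

\begin{lem}[Ridge approximation]\label{lem:ridge}
We have
\begin{align*}
\sup_{a\in\mathcal M_p}\frac1p\|a-a_\Delta\|^2\le2(R_p-F_\TAP)=O_P(p^{-1}).
\end{align*}
\end{lem}

\begin{proof}
By definition, $-2pf_\TAP(a)=2H(a)+\|a\|^2+p\,g(1-\|a\|^2/p)$. With \eqref{eq:square} and \eqref{eq:R2}, this becomes
\begin{align}
2\bigl(R_p-f_\TAP(a)\bigr)=\frac1p(a-a_\Delta)^\top\Sigma^{-1}(a-a_\Delta)+\left[g\left(1-\frac{\|a\|^2}p\right)-g(E_p)\right]. \label{eq:gap}
\end{align}
The bracket is nonnegative and $\Sigma^{-1}\succeq I_p$, so taking $a\in\mathcal M_p$ proves the inequality.

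By \eqref{eq:stats} and Lemma~\ref{lem:mp},
\begin{align}
t_p:=1-\|a_\Delta\|^2/p=E_p+O_P(p^{-1/2}). \label{eq:tp}
\end{align}
In particular, $t_p\ge E_p/2$ with probability tending to one. On this event we may take $a=a_\Delta$ in \eqref{eq:gap}. Since $g'(E_p)=0$ and $g''(t)\le t^{-2}$, Taylor's theorem gives
\[
2(R_p-F_\TAP)\le g(t_p)-g(E_p)\le\frac{2(t_p-E_p)^2}{E_p^2}=O_P(p^{-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:ZG}, \eqref{eq:R2}, and Lemmas~\ref{lem:lr} and~\ref{lem:mp},
\begin{align*}
F_p^S-R_p=\frac\Lambda p-\frac12\left(\frac1p\log\det\Sigma^{-1}-L_p\right)=O_P(p^{-1}).
\end{align*}
Lemma~\ref{lem:ridge} gives the same bound for $F_\TAP-R_p$, and \eqref{eq:accuracy} follows. By \eqref{eq:R}, both choices of $F$ satisfy
\begin{align*}
F-\phi(\alpha_p,\Delta)=-\frac{T-n}{2p}+O_P(p^{-1}).
\end{align*}
Lemma~\ref{lem:stats} now yields \eqref{eq:center}, and \eqref{eq:sharp} with $c=b/4$. Since $\phi(\cdot,\Delta)$ is smooth, \eqref{eq:ratio} allows the center in \eqref{eq:center} to be changed to $\phi(\alpha,\Delta)$.
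\end{proof}

\section{TAP Maximizers and the Posterior Mean}
Lemma~\ref{lem:ridge} already places all TAP maximizers near $a_\Delta$. To prove Theorem~\ref{thm:mean}, we do the same for $m_S$, using the standard integration by parts on the sphere.

\begin{lem}[An identity for the posterior mean]\label{lem:mean}
With $\xi:=\langle X\beta^\star,W\rangle/\Delta$,
\begin{align}
\Sigma^{-1}(a_\Delta-m_S)=\frac1p\,\EE\bigl[(\xi-1)\beta^\star\mid X,Y\bigr]. \label{eq:stein}
\end{align}
Consequently, $\EE\|a_\Delta-m_S\|^2\le\kappa+1/p$.
\end{lem}

\begin{proof}
Rotation invariance gives $\int(\beta_j\partial_i-\beta_i\partial_j)h\,d\pi=0$ for every smooth $h$ on $\mathbb R^p$. Take $h=\beta_jf$ with $f$ smooth, sum over $j$, and use $\|\beta\|^2=p$. The result is
\begin{align*}
\int(\nabla f-\beta f)\,d\pi=\frac1p\int\bigl(\langle\beta,\nabla f\rangle-f\bigr)\beta\,d\pi.
\end{align*}
For $f=e^{-H}$, we have
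\begin{align*}
\nabla f-\beta f=f\,\Sigma^{-1}(a_\Delta-\beta),\qquad
\langle\beta,\nabla f\rangle=f\,\langle X\beta,Y-X\beta\rangle/\Delta.
\end{align*}
Division by $Z_p^S$ gives \eqref{eq:stein}. The variable $\xi$ is centered, and $\EE\xi^2=\EE\|X\beta^\star\|^2/\Delta\le\kappa p$. Using $\Sigma\preceq I_p$, Jensen's inequality, and $\|\beta^\star\|^2=p$, we conclude that
\[
\EE\|a_\Delta-m_S\|^2\le\frac{\EE(\xi-1)^2}p\le\kappa+\frac1p.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Lemmas~\ref{lem:ridge} and~\ref{lem:mean} show that $\sup_{a\in\mathcal M_p}\|a-a_\Delta\|$ and $\|a_\Delta-m_S\|$ are both $O_P(1)$. The triangle inequality finishes the proof.
\end{proof}

\section{Exponential Concentration on Ridge Bands}\label{sec:band}
The expected posterior mass of $B_\varepsilon^c$ equals the probability that $\beta^\star$ lies outside the band. We bound this probability by averaging over the radius $r$ from \eqref{eq:r}, a standard way of comparing spherical and Gaussian vectors. The next lemma and the proof of \eqref{eq:band} use no bound on $X$, so they apply to the design before truncation.

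\begin{lem}\label{lem:tail}
Let $U:=\langle\beta^\star-a_\Delta,a_\Delta\rangle$. Then $\PP(|U|>p\varepsilon)\le2e^{-p\varepsilon^2/4}$ for all $0<\varepsilon\le1$.
\end{lem}

\begin{proof}
We work conditionally on $X$. Write $a_\Delta=(I_p-\Sigma)\beta^\star+\zeta$, where $\zeta:=X^\top D^{-1}W$ is centered Gaussian with covariance $K:=\Sigma-\Sigma^2\preceq I_p/4$. Then
\begin{align*}
U=\langle\beta^\star,K\beta^\star\rangle+V-\|\zeta\|^2,\qquad V:=\langle(2\Sigma-I_p)\beta^\star,\zeta\rangle.
\end{align*}
Substituting $r\beta^\star$ for $\beta^\star$ turns $U$ into
\begin{align*}
\widetilde U:=\bigl\langle r\Sigma\beta^\star-\zeta,\ r(I_p-\Sigma)\beta^\star+\zeta\bigr\rangle
=r^2\langle\beta^\star,K\beta^\star\rangle+rV-\|\zeta\|^2.
\end{align*}
The two vectors in the first inner product are centered, jointly Gaussian, and uncorrelated, hence independent. Their covariances are $\Sigma$ and $I_p-\Sigma$. Thus, for $|s|\le1/2$,
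\begin{align*}
\EE e^{2s\widetilde U}=\det(I_p-4s^2K)^{-1/2}\le(1-s^2)^{-p/2}\le e^{ps^2}.
\end{align*}
Since $\EE r^2=1$, we have $U=\EE_r\widetilde U+\theta V$ with $\theta:=1-\EE r\in[0,1]$. Given $\beta^\star$, the variable $V$ is centered Gaussian with variance at most $p/4$, so $\EE e^{2s\theta V}\le e^{ps^2}$. By the Jensen and Cauchy--Schwarz inequalities,
\begin{align*}
\EE e^{sU}\le\EE e^{s\widetilde U+s\theta V}\le e^{ps^2}.
\end{align*}
Markov's inequality with $s=\pm\varepsilon/2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
Set $J:=\min\{U^2/p,\,p\}$ and $\mathcal R_p:=\log\EE[e^{J/8}\mid X,Y]\ge0$. Lemma~\ref{lem:tail} gives $\PP(J>t)\le2e^{-t/4}$ for all $t>0$, and therefore
\begin{align*}
\EE e^{\mathcal R_p}=1+\frac18\int_0^\infty e^{t/8}\,\PP(J>t)\,dt\le3.
\end{align*}
If $\varepsilon\le1$ and $\beta^\star\notin B_\varepsilon$, then $J\ge p\varepsilon^2$. Markov's inequality under $\Pi_S$ proves \eqref{eq:band} for all such $\varepsilon$ at once. Because $\mathcal R_p=O_P(1)$ and the bands grow with $\varepsilon$, we also obtain the statement about $\varepsilon_p$ and the left inequality in \eqref{eq:order}, with $c_\varepsilon=\min\{\varepsilon,1\}^2/16$.

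For the right inequality we follow \citet{ly} and use a cap opposite to $a_\Delta$. Pick $\delta\in(0,1)$ with $q_\star+(1-\delta)\sqrt{q_\star}>\varepsilon$, and put $q:=\|a_\Delta\|^2/p$. By \eqref{eq:tp} and the law of large numbers, the inequalities
\begin{align*}
q+(1-\delta)\sqrt q>\varepsilon,\qquad \|W\|^2\le2\alpha\Delta p
\end{align*}
hold with probability tending to one. Assume that they hold, and let $\mathcal C$ consist of the points of the sphere within distance $\delta\sqrt p$ of $-a_\Delta/\sqrt q$. Every $\beta\in\mathcal C$ satisfies
\begin{align*}
\frac1p\langle\beta-a_\Delta,a_\Delta\rangle\le-(1-\delta)\sqrt q-q<-\varepsilon,
\end{align*}
so $\mathcal C\subseteq B_\varepsilon^c$. By comparison of volumes, a maximal $\delta\sqrt p$-separated subset of the sphere has at most $(1+2/\delta)^p\le(3/\delta)^p$ points. The caps of radius $\delta\sqrt p$ around these points cover the sphere, whence $\pi(\mathcal C)\ge(\delta/3)^p$. Finally, $Z_p^S\le1$, and on the sphere
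\begin{align*}
H(\beta)\le\frac{\|W\|^2+\|X(\beta^\star-\beta)\|^2}\Delta\le(2\alpha+4\kappa)p.
\end{align*}
It follows that $\Pi_S(B_\varepsilon^c\mid X,Y)\ge e^{-C_\varepsilon p}$ with $C_\varepsilon=2\alpha+4\kappa+\log(3/\delta)$.
\end{proof}

\appendix
\section{The Marchenko--Pastur Integrals}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:mp}]
The classical formula for the Stieltjes transform of $\mu_\gamma$ \citep[Section~3.3]{bs}, evaluated at $-\Delta$, states that
\begin{align}
\int\frac\Delta{x+\Delta}\,d\mu_\gamma(x)=E(\gamma,\Delta)\qquad\text{for all }\gamma,\Delta>0. \label{eq:stieltjes}
\end{align}
The lemma follows from Assumption~\ref{ass} with $\delta=\Delta$ once we also know that
\begin{align}
\int\log(1+x/\Delta)\,d\mu_{\alpha_p}(x)=L_p. \label{eq:shannon}
\end{align}
This identity is a form of a formula of \citet{vs}. To verify it, fix $\alpha_p$ and differentiate in $\Delta$. By \eqref{eq:stieltjes}, the left side has derivative $(E_p-1)/\Delta$. On the right side, $g'(E_p)=0$, so only the explicit dependence of $g$ on $\Delta$ contributes:
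\begin{align*}
\frac{dL_p}{d\Delta}=-\frac1\Delta\cdot\frac{\alpha_pE_p}{\alpha_p\Delta+E_p}=\frac{E_p-1}\Delta.
\end{align*}
The last equality holds because \eqref{eq:gprime} vanishes at $E_p$. As $\Delta\to\infty$, \eqref{eq:stieltjes} gives $E_p\to1$, and both sides of \eqref{eq:shannon} tend to zero. They are therefore equal for every $\Delta>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai and Silverstein(2010)]{bs}
Z.~Bai and J.~W. Silverstein.
\emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

\bibitem[Barron(1986)]{barron}
A.~R. Barron.
Entropy and the central limit theorem. \emph{Annals of Probability}, 14:336--342, 1986.

\bibitem[Celentano et~al.(2023)]{cflm}
M.~Celentano, Z.~Fan, L.~Lin, and S.~Mei.
Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. arXiv:2311.08442, 2023.

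\bibitem[Dicker(2016)]{dicker}
L.~H. Dicker.
Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli}, 22:1--37, 2016.

\bibitem[Krzakala et~al.(2014)]{kmtz}
F.~Krzakala, A.~Manoel, E.~W. Tramel, and L.~Zdeborov\'a.
Variational free energies for compressed sensing. In \emph{IEEE International Symposium on Information Theory}, 2014.

\bibitem[Le~Cam(1960)]{lecam}
L.~Le~Cam.
Locally asymptotically normal families of distributions. \emph{University of California Publications in Statistics}, 3:37--98, 1960.

\bibitem[Liu and Yu(2026)]{ly}
J.~Liu and Z.~Yu.
TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models. arXiv:2609.20577, 2026.

\bibitem[Marchand(1993)]{marchand}
\'E.~Marchand.
Estimation of a multivariate mean with constraints on the norm. \emph{Canadian Journal of Statistics}, 21:359--366, 1993.

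\bibitem[MolavianJazi and Laneman(2013)]{ml}
E.~MolavianJazi and J.~N. Laneman.
A finite-blocklength perspective on Gaussian multi-access channels. arXiv:1309.2343, 2013.

\bibitem[Polyanskiy and Wu(2016)]{pw}
Y.~Polyanskiy and Y.~Wu.
Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Transactions on Information Theory}, 62, 2016. arXiv:1504.04419.

\bibitem[Qiu and Sen(2023)]{qs}
J.~Qiu and S.~Sen.
The TAP free energy for high-dimensional linear regression. \emph{Annals of Applied Probability}, 33, 2023. arXiv:2203.07539.

\bibitem[Raginsky and Sason(2013)]{rs}
M.~Raginsky and I.~Sason.
Concentration of measure inequalities in information theory, communications, and coding. \emph{Foundations and Trends in Communications and Information Theory}, 10, 2013.

\bibitem[Thouless et~al.(1977)]{tap}
D.~J. Thouless, P.~W. Anderson, and R.~G. Palmer.
Solution of `Solvable model of a spin glass'. \emph{Philosophical Magazine}, 35:593--601, 1977.

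\bibitem[Verd\'u and Shamai(1999)]{vs}
S.~Verd\'u and S.~Shamai.
Spectral efficiency of CDMA with random spreading. \emph{IEEE Transactions on Information Theory}, 45:622--640, 1999.

\bibitem[Yu and Liu(2025)]{yl}
Z.~Yu and J.~Liu.
Proof of the TAP free energy for high-dimensional linear regression with spherical priors at all temperatures. arXiv:2506.20768, 2025.

\end{thebibliography}

\end{document}
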